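\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of a Characterization of the Exponential
Distribution via Bivariate Regression of Record Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Yanev, Ahsanullah and Beg (2008) show that the exponential law is
determined, among absolutely continuous laws, by regressing a function of
a record value on an earlier and a later record value. They impose a
non-vanishing condition, and they use two regression identities when
neither covariate is adjacent. We prove their theorem by one short
argument that covers both of its parts and needs no induction. The same
argument shows that one identity always suffices, provided that the
distribution function is continuous and the regressed function is
continuous and not constant.
\end{abstract}

\section{Introduction and main results}

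Let $X(1)<X(2)<\ldots$ be the upper record values in a sequence of
independent observations with a common continuous distribution function
$F$, and put $l_F=\inf\{x: F(x)>0\}$ and $r_F=\sup\{x: F(x)<1\}$. We are
concerned with regression identities that hold only in the exponential
case
\begin{equation}\label{exp}
l_F>-\infty,\quad r_F=\infty,\quad
F(x)=1-e^{-c(x-l_F)}\quad (x\ge l_F)\quad\mbox{for some } c>0.
\end{equation}
For a function $h$ and $u\ne v$, write
\[
M(u,v)=\frac{h(v)-h(u)}{v-u},\qquad
{}_iM_j(u,v)=\frac{\partial^{i+j}M(u,v)}{\partial u^i\,\partial v^j},
\]
omitting an index equal to zero. Let $M'$ and ${}_iM'_j$ be the same
expressions formed from $h'$. For integers $1\le k\le n-1$ and $r\ge1$,
the identity of interest is
\begin{multline}\label{reg}
E[h^{(k+r-1)}(X(n))\mid X(n-k)=u,\ X(n+r)=v]\\
=\frac{(k+r-1)!}{(k-1)!\,(r-1)!}\;{}_{r-1}M_{k-1}(u,v)
\qquad (l_F<u<v<r_F).
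\end{multline}
Bairamov et al.\ (2005) treat the adjacent case $k=r=1$. Their result is
contained in the following main theorem of Yanev et al.\ (2008).

\medskip
{\bf Theorem 1 (Yanev et al.\ (2008)).}\ {\it Let $F$ be absolutely
continuous, let $h$ be continuous in $[l_F,r_F]$, and let $h^{(k+r-1)}$
be continuous in $(l_F,r_F)$.

A. If $r=1$, $1\le k\le n-1$, and $M_k(l_F,v)\ne0$ for $l_F<v<r_F$, then
\eqref{reg} is equivalent to \eqref{exp}.

B. If $r\ge2$, $2\le k\le n-1$, and ${}_rM_{k-1}(l_F,v)\ne0$ for
$l_F<v<r_F$, then \eqref{reg} together with
\begin{multline}\label{reg2}
E[h^{(k+r-1)}(X(n))\mid X(n-k+1)=u,\ X(n+r)=v]\\
=\frac{(k+r-2)!}{(k-2)!\,(r-1)!}\;{}_{r-1}M'_{k-2}(u,v)
\qquad (l_F<u<v<r_F)
\end{multline}
is equivalent to \eqref{exp}.}

\medskip
The original proof derives \eqref{reg} from \eqref{exp} by inductions on
$k$ and $r$ with repeated integration by parts. For the converse it uses
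one differentiation argument in part A and another in part B. Yanev and
Ahsanullah (2009) combine the two regressions of part B into one
equation, by the same method. Yanev (2012) shows that \eqref{reg} alone
is enough for $k,r\ge2$ under further assumptions: $F$ has $\max\{k,r\}$
continuous derivatives, and the hazard rate and higher derivatives of $h$
satisfy conditions at $l_F$. That proof adds four technical lemmas to the
original ones. Yanev (2017) identifies the right-hand side of \eqref{reg}
as a beta expectation, again by induction, and suggests that another
technique might weaken the assumptions.

Our purpose is to give a simpler proof of Theorem~1. The idea is that
both sides of \eqref{reg} satisfy the same differential equation, one in
the original scale and the other in the cumulative hazard scale
$R=-\ln(1-F)$. The difference of the two equations integrates at once,
and it forces $R$ to coincide with its tangent lines. This argument does
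not distinguish between A and B and makes no use of \eqref{reg2}, so it
proves the following statement, which contains Theorem~1.

\medskip
{\bf Theorem 2.}\ {\it Let $1\le k\le n-1$ and $r\ge1$. Let $F$ be
continuous, and let $h^{(k+r-1)}$ be continuous and not constant in
$(l_F,r_F)$. Then \eqref{reg} is equivalent to \eqref{exp}.}

\medskip
{\bf Remarks.}\ (i) A constant $h^{(k+r-1)}$ has to be excluded, since
both sides of \eqref{reg} then equal that constant whatever $F$ is.

(ii) As in Yanev et al.\ (2008), regressions are computed pointwise from
the usual conditional distribution, recalled in \eqref{law} below. It is
defined when $F(u)<F(v)$, so \eqref{reg} as written entails that $F$ is
strictly increasing in $(l_F,r_F)$. We show at the end of Section~2.1
that both theorems remain true if the identities are required only at the
pairs with $F(u)<F(v)$.

(iii) The tools are classical. Formula \eqref{hermite} below is a case of
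the Genocchi--Hermite formula; see de Boor (2005), Section~9. Equation
\eqref{ep} is the Euler--Poisson equation for Dirichlet averages; see
Carlson (1977), Chapter~5. The recurrences \eqref{leibniz} also appear in
Lemma~1 of Yanev et al.\ (2008). All of these are derived here. The step
that we have not seen elsewhere is the comparison of two Euler--Poisson
equations in Lemma~2.

\medskip
Section~2 contains the proofs. Section~3, which is not needed for them,
records what Theorem~2 gives after a monotone change of scale.

\section{Proofs of Theorems 1 and 2}

Fix positive integers $k$ and $r$, and let $Z$ have the beta density
\[
\frac{(k+r-1)!}{(k-1)!\,(r-1)!}\,s^{k-1}(1-s)^{r-1}\qquad(0<s<1).
\]
For a continuous function $g$ on an open interval $I$, define its beta
average
\[
\Phi[g](u,v)=E\,g\bigl(u+Z(v-u)\bigr).
\]
It is continuous on $I\times I$ and equals $g(u)$ when $v=u$. Letter
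subscripts on beta averages will denote partial derivatives.

\medskip
{\bf Lemma 1.}\ {\it Let $g$ be continuous on $I$, let $\Phi=\Phi[g]$,
and let $h$ be any function with $h^{(k+r-1)}=g$.

(a) The right-hand side of \eqref{reg} equals $\Phi(u,v)$.

(b) For $u<v$, the derivatives $\Phi_u$, $\Phi_v$, $\Phi_{uv}$ exist, are
continuous, and satisfy
\begin{equation}\label{ep}
(v-u)\Phi_{uv}+k\Phi_u=r\Phi_v .
\end{equation}
For fixed $u$, the product $(v-u)\Phi_u$ stays bounded as $v\downarrow u$.

(c) Let $w\in I$. If $\Phi(\cdot,w)$ is constant on an interval $(p,w)$,
or $\Phi(w,\cdot)$ is constant on an interval $(w,q)$, then $g=g(w)$ on
that interval.}

\medskip
{\bf Proof.}\ Differentiating $M(u,v)=\int_0^1h'(u+s(v-u))\,ds$ under the
integral sign gives
\begin{equation}\label{hermite}
{}_iM_j(u,v)=\int_0^1 g\bigl(u+s(v-u)\bigr)(1-s)^is^j\,ds
\qquad(i+j=k+r-2).
\end{equation}
The case $i=r-1$, $j=k-1$ is (a).

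Since $h$ has at least $\max\{k,r\}$ continuous derivatives, for $u<v$
the quotient $M$ can be differentiated continuously $r$ times in $u$ and
$k$ times in $v$, in any order. Leibniz's rule applied to
$(v-u)M=h(v)-h(u)$ gives
\begin{equation}\label{leibniz}
(v-u)\;{}_rM_j=r\;{}_{r-1}M_j-
\begin{cases}
h^{(r)}(u), & j=0,\\
j\;{}_rM_{j-1}, & 1\le j\le k.
\end{cases}
\end{equation}
By (a), the case $j=k$ is \eqref{ep}. For $j=k-1$, the left-hand side is
a positive constant times $(v-u)\Phi_u$, and the right-hand side is
bounded as $v\downarrow u$ by \eqref{hermite}. This proves (b).

In the first case of (c), the constant is $\Phi(w,w)=g(w)$, so that
\[
\int_u^w[g(t)-g(w)](t-u)^{k-1}(w-t)^{r-1}\,dt=0\qquad(p<u<w).
\]
Differentiating $k$ times in $u$ gives $g(u)=g(w)$. The second case is
symmetric. \hfill$\square$

\medskip
The next lemma is the main step. Its proof uses the chain and product
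rules for Stieltjes differentials of continuous functions of locally
bounded variation. For Theorem~1 only locally absolutely continuous $R$
are needed, and then $dR$ is simply $R'(v)\,dv$.

\medskip
{\bf Lemma 2.}\ {\it Let $g$ be continuous and not constant on $I$, and
let $R$ be continuous and strictly increasing on $I$. If
\begin{equation}\label{equal}
\Phi[g](u,v)=\Phi[g\circ R^{-1}]\bigl(R(u),R(v)\bigr)
\qquad\mbox{for all $u<v$ in $I$},
\end{equation}
then $R$ is affine.}

\medskip
{\bf Proof.}\ Write $\Phi=\Phi[g]$ and $\Psi(x,y)=\Phi[g\circ R^{-1}](x,y)$.
Fix a point $u$ at which $R$ has a finite derivative; almost every point
is such. Regarding $v>u$ as the variable, we get from \eqref{equal}
\[
\Phi_u=R'(u)\Psi_x,\qquad d\Phi_u=R'(u)\Psi_{xy}\,dR,\qquad
d\Phi=\Psi_y\,dR,
\]
where the derivatives of $\Psi$ are taken at $(R(u),R(v))$. Both $\Phi$
and $\Psi$ satisfy \eqref{ep}. Multiplying their equations by $dv$ and by
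$R'(u)\,dR$, respectively, we obtain
\begin{align*}
(v-u)\,d\Phi_u+k\Phi_u\,dv&=r\,d\Phi,\\
[R(v)-R(u)]\,d\Phi_u+k\Phi_u\,dR&=rR'(u)\,d\Phi .
\end{align*}
Subtract $R'(u)$ times the first line from the second. With
\[
D(v)=R(v)-R(u)-R'(u)(v-u),
\]
the result is $D\,d\Phi_u+k\Phi_u\,dD=0$. Hence $D^k\Phi_u$ does not
depend on $v$. As $v\downarrow u$ we have $D(v)=o(v-u)$, while
$(v-u)\Phi_u$ is bounded. Therefore
\begin{equation}\label{key}
D(v)^k\,\Phi_u(u,v)=0\qquad(v>u).
\end{equation}

If $R$ is not affine, there is a point $w\in I$ in no neighborhood of
which it is affine. Whenever $u<w$, the function $D$ is then nonzero at
points arbitrarily close to $w$, and \eqref{key} gives $\Phi_u(u,w)=0$.
This holds for almost all $u<w$, hence for all $u<w$ by continuity. By
Lemma~1(c), $g=g(w)$ to the left of $w$.

Replacing $g(x)$ and $R(x)$ by $g(-x)$ and $-R(-x)$ preserves
\eqref{equal}, with $k$ and $r$ interchanged. So $g=g(w)$ to the right of
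$w$ as well. Thus $g$ is constant, a contradiction. \hfill$\square$

\subsection{Proof of Theorem 2}

Put $g=h^{(k+r-1)}$ and $R=-\ln(1-F)$ on $I=(l_F,r_F)$. We use one
standard fact about records: for continuous $F$, the variables
$R(X(1)),R(X(2)),\ldots$ are jointly distributed as the partial sums of
independent standard exponential variables (see Nevzorov (2001)). So,
given $X(n-k)=u$ and $X(n+r)=v$,
\begin{equation}\label{law}
R(X(n))\quad\mbox{is distributed as}\quad R(u)+Z\,[R(v)-R(u)].
\end{equation}
Under either \eqref{exp} or \eqref{reg}, $R$ is strictly increasing on
$I$; see Remark~(ii). By \eqref{law}, the left-hand side of \eqref{reg}
is $\Phi[g\circ R^{-1}](R(u),R(v))$. By Lemma~1(a), the right-hand side
is $\Phi[g](u,v)$. Thus \eqref{reg} is the same as \eqref{equal}.

Equation \eqref{equal} clearly holds if $R$ is affine, and by Lemma~2 it
holds only then. Finally, $R$ increases from $0$ to $\infty$ on $I$. It
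is therefore affine exactly when $l_F>-\infty$, $r_F=\infty$ and
$R(x)=c(x-l_F)$ with $c>0$, which is \eqref{exp}. \hfill$\square$

\medskip
{\bf Remark.}\ Suppose that \eqref{reg} is required only when
$F(u)<F(v)$. Then $F$ must still be strictly increasing on $I$.
Otherwise, let $[a,b]\subset I$, $a<b$, be a maximal interval on which
$F$ is constant. On the rectangle $l_F<u<a<v<b$ the regression, and hence
$\Phi=\Phi[g]$, does not depend on $v$. By \eqref{ep}, $\Phi$ does not
depend on $u$ there either. By continuity and Lemma~1(c) with $w=a$, the
function $g$ is constant on $(l_F,b]$. The rectangle $a<u<b<v<r_F$ shows
in the same way that $g$ is constant on $[a,r_F)$. So $g$ is constant on
$I$, contrary to assumption.

\subsection{Proof of Theorem 1}

If $h^{(k+r-1)}$ were constant, $M$ would be a polynomial of total degree
at most $k+r-2$. All its derivatives of order $k+r-1$ would vanish
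identically, including $M_k$ in part A and ${}_rM_{k-1}$ in part B. The
hypotheses exclude this. Hence Theorem~2 applies, and \eqref{reg} is
equivalent to \eqref{exp}. In part B, identity \eqref{reg2} is
\eqref{reg} with $(h',k-1)$ in place of $(h,k)$, so it too is equivalent
to \eqref{exp}. \hfill$\square$

\section{Monotone transformations and weighted means}

Bairamov et al.\ (2005) and Yanev et al.\ (2008) pass to other
distributions by a change of scale, and the same can be done with
Theorem~2. Let $Y$ have a continuous distribution function $G$ and upper
record values $Y(n)$. Let $T$ be continuous and strictly increasing in
$(l_G,r_G)$, and put $\tau=T(l_G+)$. For $1\le k\le n-1$ and $r\ge1$,
write $E_{s,t}$ for expectation given $Y(n-k)=s$ and $Y(n+r)=t$.

\medskip
{\bf Theorem 3.}\ {\it Let $g$ be continuous and not constant on the
range of $T$. Then
\[
E_{s,t}\,g\bigl(T(Y(n))\bigr)=\Phi[g]\bigl(T(s),T(t)\bigr)
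\qquad(l_G<s<t<r_G)
\]
if and only if, for some $c>0$,
\begin{equation}\label{gen}
\tau>-\infty\quad\mbox{and}\quad
G(y)=1-e^{-c[T(y)-\tau]}\qquad(l_G<y<r_G).
\end{equation}}

{\bf Proof.}\ The variable $T(Y)$ has a continuous distribution function,
extremities $\tau$ and $T(r_G-)$, and record values $T(Y(n))$. Apply
Theorem~2 and Lemma~1(a) to it, noting that \eqref{gen} and the
continuity of $G$ force $T(r_G-)=\infty$. \hfill$\square$

\medskip
Two choices of $g$ give a weighted arithmetic and a weighted geometric
mean. For $r=1$ they are considered by Yanev et al.\ (2008). For
$k,r\ge2$ and $T(y)=y$ they are considered by Yanev (2012), under the
additional assumptions on the distribution mentioned in Section~1.

\medskip
{\bf Corollary.}\ {\it Condition \eqref{gen} is equivalent to
\[
E_{s,t}\,T(Y(n))=\frac{rT(s)+kT(t)}{k+r}\qquad(l_G<s<t<r_G).
\]
If $T$ is positive, it is also equivalent to
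\[
E_{s,t}\bigl[T(Y(n))^{-(k+r)}\bigr]=T(s)^{-r}\,T(t)^{-k}
\qquad(l_G<s<t<r_G).
\]}

{\bf Proof.}\ For the first statement take $g(x)=x$ and use
$EZ=k/(k+r)$. For the second take $g(x)=x^{-(k+r)}$. Lemma~1(a) with
$h(x)=1/x$, for which $M(u,v)=-1/(uv)$, shows that
$\Phi[g](u,v)=u^{-r}v^{-k}$. \hfill$\square$

\medskip
{\bf Example (Weibull distribution).}\ Take $l_G=0$ and $T(y)=y^\alpha$
with $\alpha>0$. A continuous $G$ with $l_G=0$ has the form
$G(y)=1-\exp\{-cy^\alpha\}$, $y\ge0$, exactly when
\[
E_{s,t}\bigl[Y(n)^{-\alpha(k+r)}\bigr]=s^{-\alpha r}\,t^{-\alpha k}
\qquad(0<s<t<r_G).
\]

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005) A
characterization of continuous distributions via regression on pairs of
record values. Aust. N.Z. J. Stat. 47:543--547

\item Carlson, B.C. (1977) Special Functions of Applied Mathematics.
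Academic Press, New York

\item de Boor, C. (2005) Divided differences. Surv. Approx. Theory
1:46--69

\item Nevzorov, V.B. (2001) Records: Mathematical Theory. American
Mathematical Society, Providence, RI

\item Yanev, G.P. (2012) Characterization of exponential distribution via
regression of one record value on two non-adjacent record values. Metrika
75:743--760; arXiv:1101.4873

\item Yanev, G.P. (2017) Characterization of exponential distribution
through bivariate regression of record values revisited. arXiv:1702.06195

\item Yanev, G.P. and Ahsanullah, M. (2009) On characterizations based on
regression of linear combinations of record values. arXiv:0905.4230

\item Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008) Characterizations
of probability distributions via bivariate regression of record values.
Metrika 68:51--64; arXiv:0707.4121

\end{list}

\end{document}
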